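# Safeguarded inertia accelerates Tseng's method for convex bilevel split variational inequalities: an exact replacement for Halpern's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods for bilevel split variational inequalities usually truncate the inertial step at a length $\eta_n=o(\varepsilon_n)$, where the upper-level step sizes satisfy $\sum\varepsilon_n=\infty$. We show that a longer truncation turns this safeguard into an accelerator. We study the self-adaptive Tseng method of Van and Anh in the product space, with one inertial term whose coefficient is capped at one. The upper-level mapping is strongly monotone and Lipschitz continuous, and need not be a gradient. For regular parameter sequences, such as powers with logarithmic factors, the method converges strongly on every solvable problem whose lower-level mappings are Lipschitz gradients of convex functions if and only if
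$$\eta_n^2+\eta_n/n=o(\varepsilon_n)\quad\text{and}\quad\sum(\varepsilon_n+n\eta_n^2)=\infty .$$
In particular, $\varepsilon_n=(n+1)^{-2}$ is admissible. On these problems, suitable parameters give a last-iterate lower-level gap $o(\omega_n/n^2)$, where $\omega_n\to\infty$ arbitrarily slowly, without knowledge of any constant of the problem. The usual conditions guarantee no rate $O(n^{-s})$ with $s>1$. For general monotone or pseudomonotone lower levels, the condition $\sum\varepsilon_n=\infty$ cannot be dropped.

**AMS subject classifications (2020):** Primary 47J25; Secondary 65K15, 90C25, 90C33.

**Keywords:** Bilevel split variational inequality problem; Tseng's extragradient method; Safeguarded inertia; Strong convergence; Acceleration.

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F_i:\mathcal H_i\to\mathcal H_i$. Write $\mathrm{Sol}(C,F_1)$ for the set of $x\in C$ with $\langle F_1(x),y-x\rangle\ge0$ for all $y\in C$. The split variational inequality problem of Censor, Gibali and Reich [5] asks for a point of
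$$\Omega_{\rm SVIP}=\{x\in\mathrm{Sol}(C,F_1):Ax\in\mathrm{Sol}(Q,F_2)\}.$$
Given a strongly monotone $F:\mathcal H_1\to\mathcal H_1$, the bilevel problem (BSVIP) is
$$\text{find }x_1^*\in\Omega_{\rm SVIP}\text{ with }\langle F(x_1^*),x-x_1^*\rangle\ge0\quad\text{for all }x\in\Omega_{\rm SVIP}.\tag{1}$$
We call (1) *convex* if $F_1$ and $F_2$ are gradients of convex functions. This case includes split feasibility constraints, simple bilevel optimization and split minimum norm problems.

Huy et al. [10] solved (1) by combining Tseng's method [16] with a hybrid steepest descent step $I-\varepsilon_nF$ [18]. Van and Anh [17] added two inertial terms, each truncated at length $\eta_n$. They proved strong convergence when
$$\varepsilon_n\to0,\qquad\sum\varepsilon_n=\infty,\qquad\eta_n=o(\varepsilon_n),\tag{2}$$
and observed fewer iterations in experiments. The first two conditions go back to Halpern [9], who showed that they are necessary without inertia. The third is a standard safeguard; see [1, 12, 15]. Under it, the convergence proof treats inertia as a negligible error and so cannot show any benefit from it.

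Acceleration is known for methods with a prescribed damping. When $F$ is the identity, Nesterov-type dynamics and algorithms with Tikhonov regularization combine fast decay of function values with strong convergence, also for summable regularization parameters [2, 3, 11]. Convex upper-level objectives are treated in [4], and gap estimates for monotone hierarchical problems appear in [6, 8, 13, 19].

A non-gradient $F$ causes a real difficulty for such damping. The planar equation $\ddot x+(a/t)\dot x+(1+i\beta)x/t^2=0$ has solutions $t^s$ with $s^2+(a-1)s+1+i\beta=0$. For fixed $a$ and large $\beta$, one of them is unbounded.

We ask whether the safeguarded method itself can accelerate, and which conditions should replace (2). We take inertial coefficient one and let the truncation supply the damping. For regular sequences (Definition 1) and solvable Lipschitz problems (Assumption 1), the answer involves
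$$\eta_n(\eta_n+1/n)=o(\varepsilon_n),\tag{C1}$$
$$\sum(\varepsilon_n+n\eta_n^2)=\infty.\tag{C2}$$

- The method converges strongly on all convex problems if and only if (C1) and (C2) hold (Theorems 1 and 3).
- On convex problems it attains Nesterov's order $n^{-2}$ [14] for the lower-level gap, asymptotically and up to an arbitrarily slowly growing factor (Theorem 2 and Corollary 1). Under (2), no power better than $n^{-1}$ can be guaranteed (Example 4).
- It converges strongly on the whole class of Assumption 1 if and only if (C1) holds and $\sum\varepsilon_n=\infty$.

To our knowledge, neither an exact criterion of this kind nor acceleration produced by the safeguard has been established before. The proof adds a position–velocity term to an energy, as is customary for inertial dynamics [2, 3]. Here that term is cut off at a level set by the safeguard. The view of a truncated momentum as a projection onto a ball also appears in nonconvex stochastic optimization [7].

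Section 2 reformulates (1). Section 3 proves convergence and the rate, and Section 4 gives applications. Section 5 proves necessity.

## 2 Preliminaries

For real $s$, put $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. The metric projection onto $X$ is $P_X$, and $\rightharpoonup$ denotes weak convergence. Set
$$\kappa_n=\eta_n+1/n .$$

**Definition 1.** Sequences $\{\varepsilon_n\}\subset(0,1)$ and $\{\eta_n\}\subset(0,\infty)$ are *regular* if:

(i) both are nonincreasing and tend to zero;

(ii) for some $\Lambda>0$, the ratios $\varepsilon_n/\varepsilon_{n+1}$ and $\eta_n/\eta_{n+1}$ are at most $1+\Lambda/n$;

(iii) $\{n\eta_n\}$ is eventually monotone, and $\eta_n\kappa_n/\varepsilon_n$ has a limit in $[0,\infty]$.

**Assumption 1.** The set $\Omega_{\rm SVIP}$ is nonempty. The mappings $F,F_1,F_2$ are Lipschitz continuous, and $F$ is strongly monotone. Each $F_i$ is either monotone, or is pseudomonotone on its constraint set and satisfies
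$$\limsup_k\langle F_i(u^k),y-y^k\rangle\le\langle F_i(\bar u),y-\bar y\rangle\quad\text{for all }y,\text{ whenever }u^k\rightharpoonup\bar u,\ y^k\rightharpoonup\bar y.\tag{3}$$

Pseudomonotone means that $\langle F_i(u),y-u\rangle\ge0$ implies $\langle F_i(y),y-u\rangle\ge0$. Assumption 1 contains the class of [17], and under it (1) has a unique solution $x_1^*$.

On $\mathcal H=\mathcal H_1\times\mathcal H_2$ define $X=C\times Q$, $Bx=Ax_1-x_2$, and
$$G(x)=(F_1(x_1),F_2(x_2))+B^*Bx,\qquad\widehat F(x)=(F(x_1),0)+B^*Bx.$$
Let $\Omega=\{(x_1,Ax_1):x_1\in\Omega_{\rm SVIP}\}$ and $x^*=(x_1^*,Ax_1^*)$. For a convex problem with $F_i=\nabla f_i$, the *lower-level gap* is
$$g(x)=\big(f_1(x_1)-\min_Cf_1\big)+\big(f_2(x_2)-\min_Qf_2\big)+\tfrac12\|Ax_1-x_2\|^2.\tag{4}$$
It is convex and nonnegative on $X$, with $\nabla g=G$ and $g(x^*)=0$.

**Lemma 1.** Under Assumption 1 the following hold.

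(a) $\widehat F$ is Lipschitz continuous and $\mu$-strongly monotone for some $\mu>0$, and $\langle\widehat F(x^*),x-x^*\rangle\ge0$ for $x\in\Omega$.

(b) $\langle G(z),z-x^*\rangle\ge\|Bz\|^2$ for $z\in X$.

(c) Let $z^k\in X$, $z^k\rightharpoonup\bar z$ and $r_k\to0$. If $\langle G(z^k),z^k-x\rangle\le r_k\|z^k-x\|$ for all $x\in X$, then $\bar z\in\Omega$.

*Proof.* Part (a) holds because $(\|x_1\|^2+\|Bx\|^2)^{1/2}$ is an equivalent norm and $B$ vanishes on $\Omega$. Part (b) follows from pseudomonotonicity in each component.

In (c), the choice $x=x^*$ and (b) give $Bz^k\to0$, so $B\bar z=0$. The choice $x=(y,z_2^k)$ with $y\in C$ then gives $\liminf\langle F_1(z_1^k),y-z_1^k\rangle\ge0$. Hence $\bar z_1\in\mathrm{Sol}(C,F_1)$, by (3) or, in the monotone case, by Minty's lemma. The second component is treated in the same way. □

## 3 The algorithm and convergence analysis

**Algorithm 1**

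**Step 0.** Choose $\lambda_1>0$, $\nu\in(0,1/9)$, regular sequences $\{\varepsilon_n\},\{\eta_n\}$, and $x^0,x^1\in\mathcal H$. Set $n=1$.

**Step 1.** With $\alpha_n=\min\{1,\eta_n/\|x^n-x^{n-1}\|\}$, compute
$$p^n=\alpha_n(x^n-x^{n-1}),\qquad y^n=x^n+p^n.$$

**Step 2.** Compute
$$z^n=P_X(y^n-\lambda_nG(y^n)),\qquad t^n=z^n-\lambda_n(G(z^n)-G(y^n)),$$
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\nu\|y^n-z^n\|}{\|G(y^n)-G(z^n)\|}\Big\}.$$

**Step 3.** Compute $x^{n+1}=t^n-\varepsilon_n\widehat F(t^n)$. Increase $n$ by one and return to Step 1.

A quotient with zero denominator is read as $+\infty$.

**Remark 1.** This is [17, Algorithm 3] applied to $(X,G,\widehat F)$, with inertial caps $\gamma_n=1$ and $\xi_n=0$. An iteration projects once onto $C$ and once onto $Q$. It uses no Lipschitz constant, monotonicity modulus or bound on $\|A\|$. Unlike [17, Algorithm 1], it handles $A$ through the product space.

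Throughout this section, Assumption 1 and (C1) hold. In the proofs we translate the origin so that $x^*=0$. Put
$$w^n=y^n-t^n,\quad q_n=\|w^n\|,\quad v_n=\|x^{n+1}-x^n\|,\quad\Gamma_n=\langle w^n,z^n\rangle,$$
$$a_n=\tfrac12\|x^n\|^2,\quad M_n=\langle p^n,x^n\rangle,\quad D_n=\Gamma_n+q_n^2+v_n^2+\varepsilon_na_{n+1}.$$
By Step 1,
$$M_{n+1}=\alpha_{n+1}\widetilde M_n,\qquad\widetilde M_n:=\langle x^{n+1}-x^n,x^{n+1}\rangle=a_{n+1}-a_n+\tfrac12v_n^2.\tag{5}$$

**Lemma 2.** The sequence $\{\lambda_n\}$ decreases to a positive limit, and $\|t^n-z^n\|\le q_n/8$ for large $n$. Moreover,
$$\lambda_n\langle G(z^n),z^n-x\rangle\le\langle w^n,z^n-x\rangle\quad\text{for all }x\in X.\tag{6}$$
In particular $\Gamma_n\ge0$, and $\Gamma_n\ge\lambda_ng(z^n)$ in the convex case.

*Proof.* If $L_G>0$ is a Lipschitz constant of $G$, then $\lambda_n\ge\min\{\lambda_1,\nu/L_G\}$. So $\lambda_n/\lambda_{n+1}\to1$, and eventually
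$$\|t^n-z^n\|\le\tfrac19\|y^n-z^n\|\le\tfrac19(q_n+\|t^n-z^n\|).$$
Inequality (6) holds because $w^n-\lambda_nG(z^n)=y^n-\lambda_nG(y^n)-z^n$ is normal to $X$ at $z^n$. The last claims follow by taking $x=0$. □

**Lemma 3.** There is $c>0$ such that
$$a_{n+1}-a_n\le M_n-2cD_n+o(\varepsilon_n).\tag{7}$$

*Proof.* We first show that
$$\rho_n:=\Big(-\langle\widehat F(0),t^n\rangle-\frac\mu4\|t^n\|^2-\frac{q_n^2}{8\varepsilon_n}\Big)^+\to0.$$
Suppose that $\rho_n\ge\rho>0$ along a subsequence. Along it, $t^n$ is bounded and $q_n\to0$. By Lemmas 2 and 1(c), any weak cluster point $\bar z$ of this subsequence lies in $\Omega$. But $\langle\widehat F(0),\bar z\rangle\le-\rho$, contrary to Lemma 1(a).

For large $n$ we have $\langle w^n,t^n\rangle\ge\Gamma_n-q_n^2/8$. Since $y^n=t^n+w^n$,
$$\tfrac12\|t^n\|^2\le\tfrac12\|y^n\|^2-\Gamma_n-\tfrac38q_n^2\le a_n+M_n+\tfrac12\eta_n^2-\Gamma_n-\tfrac38q_n^2.\tag{8}$$
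Strong monotonicity gives
$$-\varepsilon_n\langle\widehat F(t^n),t^n\rangle\le-\tfrac34\mu\varepsilon_n\|t^n\|^2+\tfrac18q_n^2+\varepsilon_n\rho_n.$$
Also $\|\varepsilon_n\widehat F(t^n)\|^2=O(\varepsilon_n^2)(1+\|t^n\|^2)$ and $\eta_n^2=o(\varepsilon_n)$. Expanding Step 3 therefore yields
$$a_{n+1}-a_n\le M_n-\Gamma_n-\tfrac14q_n^2-\tfrac12\mu\varepsilon_n\|t^n\|^2+o(\varepsilon_n).$$
Finally, $v_n\le\eta_n+q_n+\varepsilon_n\|\widehat F(t^n)\|$, so for large $n$
$$D_n\le\Gamma_n+4q_n^2+2\varepsilon_n\|t^n\|^2+o(\varepsilon_n).$$
Take $2c=\min\{1/16,\mu/4\}$. □

The next lemma shows that inertia cannot carry the iterates away once they are close to $x^*$.

**Lemma 4.** The sequence $\{x^n\}$ is bounded. For each $\delta>0$, one of the following holds:

(I) $D_n<\delta\varepsilon_n$ for infinitely many $n$, and $\limsup a_n\le2\delta$;

(II) $D_n\ge\delta\varepsilon_n$ for all large $n$, and $\sum(D_n+M_n^-)<\infty$.

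*Proof.* Put $h_n=cD_n$ and $N_n=M_n^+$. Let $n$ be large with $D_n\ge\delta\varepsilon_n$. By (7) and (C1),
$$a_{n+1}-a_n+2\eta_n^2\le M_n-h_n.\tag{9}$$
Let $T_n=(N_n-h_n)^+$. If $v_n\le2\eta_{n+1}$, then (5) and (9) give $N_{n+1}\le T_n$. Otherwise $\alpha_{n+1}=\eta_{n+1}/v_n<1/2$, and they give $N_{n+1}\le(T_n+\eta_{n+1}v_n)/2$. In both cases
$$N_{n+1}^2\le T_n^2+\eta_{n+1}^2v_n^2.$$

Since $a_n\le2a_{n+1}+v_n^2\le2D_n/\varepsilon_n$, there is a constant $c_\delta>0$ with
$$h_n/\varepsilon_n\ge c\max\{\delta,a_n/2\}\ge c_\delta(1+\|x^n\|).$$
Set $R=4/c_\delta$ and $\Phi_n=a_n+RN_n^2/\varepsilon_n$. By regularity,
$$\Phi_{n+1}-\Phi_n\le N_n-M_n^--h_n-\frac{R(N_n^2-T_n^2)}{\varepsilon_n}+\frac{R\Lambda T_n^2}{n\varepsilon_n}+\frac{R\eta_{n+1}^2}{\varepsilon_{n+1}}v_n^2.$$
For large $n$, the last term is at most $h_n/4$.

If $N_n\le h_n/2$, then $T_n=0$. If $N_n>h_n/2$, then $N_n^2-T_n^2\ge N_nh_n/2$. In that case, using $T_n\le N_n\le\eta_n\|x^n\|$ and (C1),
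$$\frac{R(N_n^2-T_n^2)}{\varepsilon_n}\ge2N_n(1+\|x^n\|),\qquad\frac{R\Lambda T_n^2}{n\varepsilon_n}\le N_n\|x^n\|.$$
Either way,
$$\Phi_{n+1}\le\Phi_n-M_n^--h_n/4.\tag{10}$$

For all large $n$, (C1) also gives $a_n\le\Phi_n\le2a_n$. If $D_n<\delta\varepsilon_n$, then $a_{n+1}<\delta$ and so $\Phi_{n+1}<2\delta$. Thus $\Phi_{n+1}\le\max\{\Phi_n,2\delta\}$ for all large $n$. This proves boundedness, and it gives (I) when $D_n<\delta\varepsilon_n$ infinitely often. Otherwise, summing (10) gives (II). □

For convex problems there is also an energy. Define
$$E_n=\lambda_{n-1}g(z^{n-1})+\tfrac12\|p^n\|^2+\tfrac1{16}q_{n-1}^2,\qquad e_n=v_n^2-\|p^{n+1}\|^2\ge0.$$
Thus $e_n/2$ is the kinetic energy removed by the safeguard.

**Lemma 5.** If the problem is convex, then $0\le E_{n+1}\le D_n$, and there is a constant $C_1$ such that for large $n$
$$E_{n+1}+\tfrac12e_n\le E_n+C_1\varepsilon_n(\eta_n+\varepsilon_n).\tag{11}$$

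*Proof.* The first claim follows from Lemma 2. By (8) and Lemma 4, $\{\widehat F(t^n)\}$ is bounded. With $b^n=t^n-z^n$,
$$z^n-z^{n-1}=p^n-w^n-b^n+b^{n-1}-\varepsilon_{n-1}\widehat F(t^{n-1}).$$
Convexity, (6) and $\lambda_n\le\lambda_{n-1}$ imply
$$\begin{aligned}\lambda_ng(z^n)-\lambda_{n-1}g(z^{n-1})&\le\langle w^n,z^n-z^{n-1}\rangle\\&\le\tfrac12\|p^n\|^2-\tfrac12\|p^n-w^n\|^2-\tfrac5{16}q_n^2+\tfrac1{16}q_{n-1}^2+O(\varepsilon_n)q_n.\end{aligned}$$
Since $x^{n+1}-x^n=p^n-w^n-\varepsilon_n\widehat F(t^n)$,
$$\tfrac12v_n^2\le\tfrac12\|p^n-w^n\|^2+O(\varepsilon_n)(\eta_n+q_n+\varepsilon_n).$$
Add these inequalities and use $O(\varepsilon_n)q_n\le q_n^2/4+O(\varepsilon_n^2)$. □

**Theorem 1.** Let Assumption 1 and (C1) hold in Algorithm 1.

(a) If $\sum\varepsilon_n=\infty$, then $x^n\to x^*$ and $z^n\to x^*$ in norm.

(b) If the problem is convex and (C2) holds, the same conclusion is valid, and $\liminf g(z^n)/\varepsilon_n=0$.

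*Proof.* It suffices to exclude alternative (II) for every $\delta>0$. Indeed, (I) then gives $x^n\to0$ and $\liminf D_n/\varepsilon_n=0$, and (8) with Lemma 2 gives $z^n\to0$. Since (II) implies $\sum\varepsilon_n<\infty$, part (a) follows.

For (b), suppose that (II) holds for some $\delta$. Then $\sum\varepsilon_n<\infty$, so $\sum n\eta_n^2=\infty$. For a constant $K$ to be chosen, put
$$k_n=K\kappa_n,\qquad Z_n=\big(k_nM_n+\tfrac14\eta_n^2\big)^+,\qquad W_n=E_n+Z_n+\varepsilon_n.$$
The constants $C_2,C_3$ below do not depend on $K$, although the index from which the estimates hold may.

By (9) and $v_n^2\le\eta_n^2+e_n$,
$$\widetilde M_n\le M_n-h_n+e_n/2.$$
Regularity, boundedness and (C1) give
$$|(k_{n+1}-k_n)M_{n+1}|=O(\kappa_n\eta_n/n)=o(\varepsilon_n\kappa_n).\tag{12}$$
By (5),
$$k_nM_{n+1}+\tfrac14\eta_{n+1}^2=\alpha_{n+1}\big(k_n\widetilde M_n+\tfrac14\eta_{n+1}^2\big)+\tfrac14(1-\alpha_{n+1})\eta_{n+1}^2,$$
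and $(1-\alpha_{n+1})\eta_{n+1}^2\le e_n$. Once $k_n\le1/2$, these facts yield
$$Z_{n+1}\le\big(k_n(M_n-h_n)+\tfrac14\eta_n^2\big)^++\tfrac12e_n+o(\varepsilon_n\kappa_n).\tag{13}$$

Let $\mathcal J$ be the set of $n$ for which the expression in parentheses in (13) is negative. For $n\in\mathcal J$ we have $\eta_n^2/(4k_n)<h_n+M_n^-$. Hence (II) implies
$$\sum_{n\in\mathcal J}\eta_n^2/\kappa_n<\infty.\tag{14}$$
The first term on the right of (13) is zero for $n\in\mathcal J$ and equals $Z_n-k_nh_n$ otherwise. Adding (11) cancels $e_n$. As $W_n\ge\varepsilon_n$, we obtain
$$W_{n+1}+\mathbf 1_{n\notin\mathcal J}\,k_nh_n\le\big(1+C_2(\kappa_n+\varepsilon_n)\big)W_n.$$
Since $Z_n=o(\varepsilon_n)$, we eventually have $W_{n+1}\le D_n+2\varepsilon_n\le C_3h_n$, with $C_3=(1+2/\delta)/c$. Therefore
$$\log W_{n+1}-\log W_n\le C_2(\kappa_n+\varepsilon_n)-\mathbf 1_{n\notin\mathcal J}\frac{K\kappa_n}{2C_3}.$$

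Write $S_N=\sum_{n\le N}\kappa_n$, and let $S_N^{\mathcal J}$ be the same sum restricted to $\mathcal J$. By regularity,
$$\log W_{N+1}\ge\log\varepsilon_{N+1}\ge\log\varepsilon_1-\Lambda S_N.$$
Summing the previous inequality gives
$$\frac K{2C_3}\big(S_N-S_N^{\mathcal J}\big)\le(C_2+\Lambda)S_N+O(1).$$
Choose $K=4C_3(C_2+\Lambda+1)$. Since $S_N\to\infty$, it follows that $S_N^{\mathcal J}\ge S_N/2$ for all large $N$.

The sequence $s_n=(\eta_n/\kappa_n)^2=(n\eta_n/(1+n\eta_n))^2$ is eventually monotone, and (14) says that $\sum_{\mathcal J}\kappa_ns_n<\infty$. If $s_n$ is eventually nondecreasing, this contradicts $S_N^{\mathcal J}\to\infty$. Otherwise $n\eta_n$ is bounded. Since $2S_N^{\mathcal J}-S_N$ is bounded below, summation by parts then gives
$$2\sum_{n\le N,\,n\in\mathcal J}\kappa_ns_n\ge\sum_{n\le N}\frac{n\eta_n^2}{1+n\eta_n}-O(1)\to\infty.$$
This is again a contradiction. □

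For instance, (b) applies with $\varepsilon_n=(n+1)^{-2}$ and $\eta_n=1/(n\sqrt{\log(n+1)})$. A safeguard of order at least $1/n$ gives a rate along the whole sequence.

**Theorem 2.** Let the problem be convex, let Assumption 1 and (C1) hold, and suppose that $\varepsilon_n+1/n=O(\eta_n)$. Then $z^n\to x^*$ and $g(z^n)=o(\varepsilon_n)$.

*Proof.* Condition (C2) holds, so Theorem 1 gives convergence. Fix $K>\Lambda/(2c)$, and put $k_n=K\kappa_n$ and $V_n=E_n+k_nM_n$. By (C1), $V_n=E_n+o(\varepsilon_n)$.

Because $k_n=O(\eta_{n+1})$ and $x^n\to0$, for large $n$
$$k_n(M_{n+1}-\widetilde M_n)\le k_n\|x^{n+1}\|(v_n-\eta_{n+1})^+\le\frac{k_n\|x^{n+1}\|}{2\eta_{n+1}}e_n\le\frac{e_n}4.$$
By (7), $\widetilde M_n\le M_n-2cD_n+e_n/2+o(\varepsilon_n)$. Combine these bounds with (11), (12) and $D_n\ge E_{n+1}=V_{n+1}+o(\varepsilon_n)$. For large $n$,
$$(1+2cK\kappa_n)V_{n+1}\le V_n+C_4\varepsilon_n\kappa_n,$$
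with $C_4$ independent of $K$. Thus $u_n=V_n^+/\varepsilon_n$ eventually satisfies
$$(1+2cK\kappa_n)u_{n+1}\le(1+\Lambda\kappa_n)u_n+2C_4\kappa_n.$$
Since $\sum\kappa_n=\infty$, we get $\limsup E_n/\varepsilon_n\le2C_4/(2cK-\Lambda)$. Let $K\to\infty$. □

**Corollary 1.** Let $\omega_1=1$, $\omega_n\le\omega_{n+1}\le(1+1/n)\omega_n$, and $\omega_n\to\infty$ at any speed. Take $\eta_n=1/n$ and $\varepsilon_n=\omega_n/(n+1)^2$. On every convex problem satisfying Assumption 1,
$$z^n\to x^*\quad\text{and}\quad g(z^n)=o(\omega_n/n^2).$$

## 4 Applications in control and in production and consumption systems

The two models of [17] are convex in our sense. Use the parameters of Corollary 1 and write $z^n=(z_1^n,z_2^n)\in C\times Q$.

**Minimum-energy control.** Let $C$ be the set of admissible control sequences, $Q$ the target set, and $A$ the map from controls to the terminal state. Take $F_1=0$, $F_2=0$ and $F=I$, and assume that the target is reachable. Then the admissible controls $z_1^n$ converge to the minimum-energy control, and
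$$\operatorname{dist}(Az_1^n,Q)=o(\sqrt{\omega_n}/n).$$
The same holds for any solvable split feasibility problem.

**Production and consumption.** Let $f_1$ and $f_2$ be convex production and distribution costs with Lipschitz gradients. Assume that some plan is optimal for both sectors. Any strongly monotone Lipschitz $F$ may select among such plans, for example the marginal cost mapping of a strongly monotone game between producers. By (4), the plans $z_1^n$ converge to the selected one, and both excess costs and the squared imbalance $\|Az_1^n-z_2^n\|^2$ are $o(\omega_n/n^2)$.

## 5 Illustrative examples and necessity of the conditions

All examples have $\mathcal H_2=\{0\}$, so $G=F_1$ and $\widehat F=F$. Their solution is $x^*=0$. We identify $\mathbb C$ with $\mathbb R^2$. In Examples 1–3, $C=\mathcal H_1$ and the sequences are regular.

**Example 1.** Let $\sum\varepsilon_n<\infty$, and consider two cases.

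(a) If $\sum n\eta_n^2<\infty$, put $\theta_j=\theta2^{-j}$ for $j\ge0$.

(b) If $\sum\eta_n^2<\infty$, put $\theta_j=i\theta2^{-j/2}$ for $j\ge0$.

In both cases put $\theta_{-1}=0$. On $\ell^2(\{-1,0,1,\dots\};\mathbb C)$, let $\lambda_1G$ multiply coordinate $j$ by $\theta_j$, and let $F=\mu I$. Here $\theta\in(0,\nu)$ and $\mu>0$ will be small. Then $\lambda_n\equiv\lambda_1$. In (a), $G$ is the gradient of a convex quadratic. In (b), it is skew and compact, hence monotone, and it satisfies (3).

Take $x^0=x^1$, with coordinate $-1$ equal to $1$ and coordinate $j\ge0$ equal to $32\eta_{2^j}/|\theta_j|$. By Cauchy condensation, this vector lies in $\ell^2$. Coordinate $j$ of the iterates obeys
$$\xi_{n+1}=e^{-\ell_n}\big(\xi_n+\alpha_n(\xi_n-\xi_{n-1})\big),\qquad\ell_n=-\log(1-\theta_j+\theta_j^2)-\log(1-\mu\varepsilon_n).$$
For small $\theta$ and $\mu$ we have $|\ell_n|\le1/15$ and, with an absolute constant $C_5$,
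$$|\operatorname{Re}\ell_n|+|\ell_n|^2\le C_5(\theta2^{-j}+\mu\varepsilon_n).\tag{15}$$
For $j=-1$, the term $\theta2^{-j}$ is absent.

Suppose that $\alpha_k\le1/4$ for $2\le k\le n$. Then $\xi_{k+1}=e^{-\tau_k}\xi_k$ for $k\le n$, where
$$\tau_0=0,\qquad\tau_k=\ell_k+\psi_k(\tau_{k-1}),\qquad\psi_k(\tau)=-\log\big(1-\alpha_k(e^\tau-1)\big).$$
For $|\tau|\le1/10$ and $\alpha_k\le1/4$, the power series give $|\psi_k(\tau)|\le|\tau|/3$ and $|\psi_k(\tau)-\alpha_k\tau|\le|\tau|^2/4$. Hence $|\tau_k|\le1/10$ by induction, $\sum_{k\le n}|\tau_k|^2\le\frac94\sum_{k\le n}|\ell_k|^2$, and
$$\sum_{k\le n}|\operatorname{Re}\tau_k|\le2\sum_{k\le n}\big(|\operatorname{Re}\ell_k|+|\ell_k|^2\big).$$
Fix $\theta$ and $\mu$ with $2C_5(2\theta+\mu\sum\varepsilon_k)\le\log2$. By (15), $|\xi_{n+1}|\ge|\xi_1|/2$ when $j=-1$, and also when $n<2^{j+1}$.

On the disc $|\tau|\le1/10$, the map $\psi_k$ preserves nonnegativity of real $\tau$ and nonnegativity of $\operatorname{Im}\tau$. So $\tau_n\ge\ell_n$ in case (a) and $\operatorname{Im}\tau_n\ge\operatorname{Im}\ell_n$ in case (b). In either case $|\tau_n|\ge|\theta_j|/2$. For the $j$ with $2^j\le n<2^{j+1}$, we obtain
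$$v_n\ge|\xi_{n+1}|\,|e^{\tau_n}-1|\ge|\xi_1||\theta_j|/8=4\eta_{2^j}\ge4\eta_{n+1}.$$
Thus $\alpha_{n+1}\le1/4$, and the supposition holds for all $n$ by induction. Coordinate $-1$ stays at least $1/2$ in modulus, so $x^n$ does not converge to $0$, even weakly.

**Example 2.** Let $c_0=\inf n\eta_n>0$ and $\varepsilon_n=O(\eta_n^2)$. On $\mathbb C$ take $G=0$, $F(x)=(1-2i)x$, $x^0=0$ and $x^1=1$. Write $f^n=\varepsilon_nF(y^n)$, so that $x^{n+1}=y^n-f^n$ and $x^{n+1}-x^n=p^n-f^n$. The quantity $J_n=\operatorname{Re}\big((1-i)\overline{x^n}p^n\big)$ satisfies $J_1>0$ and
$$J_{n+1}/\alpha_{n+1}\ge J_n+\varepsilon_n|y^n|^2+|p^n|^2+|f^n|^2-\sqrt2|p^n||f^n|\ge J_n.\tag{16}$$

Suppose that $x^n\to0$ and that $|p^m|=\eta_m$ for arbitrarily large $m$. For such $m$ put $u=p^m/\eta_m$ and $T=\lceil c_0/\eta_m\rceil\le m$. Then $\sum_{n=m}^{m+T}|f^n|=o(\eta_m)$.

The vector $p^{n+1}$ is the projection of $p^n-f^n$ onto the disc of radius $\eta_{n+1}$. This projection is nonexpansive and maps $\eta_nu$ to $\eta_{n+1}u$. Hence $|p^n-\eta_nu|=o(\eta_m)$ uniformly for $m\le n\le m+T$. On that range $\eta_n\ge e^{-\Lambda}\eta_m$, so
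$$|x^{m+T}-x^m|\ge c_0e^{-\Lambda}-o(1),$$
a contradiction.

Thus $x^n\to0$ would force $\alpha_n=1$ eventually. By (16), $J_n$ would then be positive and eventually nondecreasing, while tending to zero. So $x^n\not\to0$.

**Example 3.** Let $n\eta_n\to0$, $\varepsilon_n=O(\eta_n/n)$ and $\sum\eta_n=\infty$. On $\mathbb R$ take $G=0$, $F(x)=x$ and $x^0=x^1=1$. The pair $(x^n,p^n)$ is never $(0,0)$. Suppose that $x^n\to0$.

If $p^m=\eta_m$ for a large $m$, then
$$x^{m+1}-x^m=\eta_m-\varepsilon_my^m\ge\frac m{m+1}\eta_m\ge\eta_{m+1}.$$
By induction, all later increments satisfy $x^{n+1}-x^n\ge\eta_{n+1}$, contrary to $\sum\eta_n=\infty$. The case $p^m=-\eta_m$ is symmetric. Hence eventually $p^n=x^n-x^{n-1}$ and $p^{n+1}=p^n-\varepsilon_ny^n$.

For large $n$ we have $(2n+1)(2n+2)\varepsilon_n\le1$. The conditions $p^n>0$ and $0\le x^n\le2np^n$ then pass from $n$ to $n+1$, because
$$0\le x^{n+1}\le(2n+1)p^n,\qquad p^{n+1}\ge\frac{2n+1}{2n+2}p^n.$$
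They would keep $x^n$ nonnegative and increasing, which is impossible. They hold whenever $x^{n-1}\le0\le x^n$.

By symmetry, $x^n$ eventually has one strict sign, say positive. Then $y^n=x^{n+1}/(1-\varepsilon_n)>0$, so $p^n$ decreases to $0$ and is positive. Again $x^n$ is positive and increasing. So $x^n\not\to0$.

**Theorem 3.** Fix $\lambda_1$, $\nu$ and regular sequences in Algorithm 1.

(a) The iterates converge strongly to $x^*$ for every convex problem satisfying Assumption 1 and all starting points if and only if (C1) and (C2) hold.

(b) They do so for every problem satisfying Assumption 1 and all starting points if and only if (C1) holds and $\sum\varepsilon_n=\infty$.

*Proof.* Sufficiency is Theorem 1.

If (C2) fails, use Example 1(a). If (C2) holds and (C1) fails, regularity gives $\varepsilon_n=O(\eta_n\kappa_n)$. When $\inf n\eta_n>0$, use Example 2. Otherwise $n\eta_n\to0$ and $\varepsilon_n+n\eta_n^2=O(\eta_n)$. Then $\sum\eta_n=\infty$, and Example 3 applies. This proves (a).

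In (b), condition (C1) is necessary by (a). If (C1) holds and $\sum\varepsilon_n<\infty$, then $\sum\eta_n^2<\infty$, and Example 1(b) applies. □

For $\varepsilon_n=(n+1)^{-r}$ and $\eta_n=n^{-s}$ with $r,s>0$, the conditions read as follows.

| Setting | Range of parameters |
|---|---|
| Sufficient conditions (2) | $r<s$ and $r\le1$ |
| Exact range under Assumption 1 | $r<2s$ and $r\le1$ |
| Exact range for convex problems | $r<2s$ and $\min\{r,s\}\le1$ |

The last example shows that the rate of Corollary 1 is out of reach under (2).

**Example 4.** Let $k\ge3$, $C=[0,1]\subset\mathbb R$, $G(x)=(P_Cx)^{k-1}$ and $F(x)=x-1$. Then $g(x)=x^k/k$ on $C$. Run [17, Algorithm 3] under (2), with arbitrary caps on both inertial terms, so that $|y^n-x^n|\le2\eta_n$. By [17, Corollary 1], $x^n\to0$, and hence $y^n,t^n\to0$.

For large $n$ we have $t^n\ge z^n\ge y^n-\lambda_nG(y^n)$ and $z^n\ge(y^n)^+/2$. Therefore
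$$x^{n+1}\ge x^n-2\eta_n+\varepsilon_n/2-\lambda_1(2z^n)^{k-1}.$$
Summation and (2) give $\sum g(z^n)^{1-1/k}=\infty$. So $g(z^n)=O(n^{-s})$ is false for every $s>k/(k-1)$, and $k$ is arbitrary.

## 6 Conclusions

For Tseng's method with one inertial term capped at one, we determined which regular parameter sequences give strong convergence. On convex bilevel split problems, the safeguard replaces Halpern's series $\sum\varepsilon_n$ by $\sum(\varepsilon_n+n\eta_n^2)$. It also brings the lower-level gap to nearly order $n^{-2}$, even when the upper level is not a gradient. Example 1(b) shows that Halpern's condition returns when the lower level is merely monotone.

The rate is asymptotic and concerns the lower-level gap; we prove no rate for $\|x^n-x^*\|$. We also leave open the effect of a second inertial term in the new parameter range, and whether (C2) can be weakened in finite dimensions.
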